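# The Price of a Revenue Guarantee in Non-Stationary Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who replaces an incumbent pricing rule with a learning algorithm wants two things: (1) to lose at most $S$ in expected revenue relative to the incumbent; (2) to have low dynamic regret against every drifting linear pricing policy. We determine how these goals trade off when valuations are arbitrary and only "sold" or "not sold" is observed. Fix the feature dimension $d$, and let $T$ be the horizon and $C$ the total variation of the comparator. The guarantee contributes the term
$$\max\Big\{T/\sqrt S,\ \big(T^{3d-1}C^{d-1}/S\big)^{\frac1{4d-2}}\Big\}$$
to the minimax regret. Our bounds on this term match up to logarithmic factors. Our bounds on the remaining term, which does not involve $S$, match up to $T^{o(1)}$. Varying $S$ gives a one-parameter family of algorithms that dominates *every* pricing algorithm at all values of $C$ simultaneously, up to $T^{o(1)}$. It follows that the optimal exponent is attainable without knowing $C$ if and only if $d=1$. Any polynomial budget $S$ permits sublinear regret under any polynomially sublinear drift. In contrast, if the market reacts to the seller, then $C\ge S$ forces linear regret.

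## 1 Introduction

In contextual pricing, a seller sees the features of a sales session, posts a price, and learns whether the customer buys. Baby, Xu & Wang (2023) study this problem when the best policy drifts and the seller must stay inside safe sets $\mathcal D_t$. With known log-concave noise, neither the safe sets nor ignorance of the amount of drift affects their rate in $T$ and $C$. Their Appendix C.2 turns to the *linear policy* model of Xu & Wang (2022), where valuations are arbitrary, and explains why non-stationary bandit algorithms give no comparable guarantee there. We work in that model and add an incumbent.

> **Pricing with an incumbent.** For $t=1,2,\dots,T$:
> 1. The seller sees a feature $x_t\in\mathbb R^d$, a safe set $\mathcal D_t$ and an incumbent price $b_t$.
> 2. The customer holds a hidden valuation $y_t$.
> 3. The seller picks $\theta_t\in\mathcal D_t$ and posts $v_t=x_t^\top\theta_t$.
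> 4. The seller receives $r_t(v_t)$, where $r_t(v)=v\cdot\mathbb 1(v\le y_t)$.

**Revenue Safety.** Safe sets keep prices legal, but legal prices can still lose money. We call an algorithm *$S$-safe* if, on every market, its expected revenue falls short of the incumbent's by at most $S$.

**Safety under Drift.** Safety limits the total amount of exploration, while drift appears to require exploration forever. We ask: *how much drift can a seller follow on a given safety budget?* The question also governs adaptivity. A bound on static regret is itself a revenue guarantee, so it limits what the same algorithm can achieve against moving comparators.

### 1.1 Summary of Contributions

Our bounds use two quantities (with $0^0=1$):
$$\begin{aligned}\Psi_{\rm safe}(T,S,C)&=\max\Big\{\frac T{\sqrt S},\ \Big(\frac{T^{3d-1}C^{d-1}}S\Big)^{\frac1{4d-2}}\Big\},\\ \Psi_{\rm drift}(T,C)&=\max\Big\{T^{\frac23}(C\vee1)^{\frac13},\ \big(T^{3d-1}C^{d-1}(C\vee1)\big)^{\frac1{4d-1}}\Big\}.\end{aligned}\tag{1}$$

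1. For every $\delta>0$, our algorithm BoSP is $S$-safe and has dynamic regret $\tilde O(S+\Psi_{\rm safe}+T^\delta\Psi_{\rm drift})$ without knowing $C$ (Section 3.2).
2. Every $S$-safe algorithm has regret $\Omega((\Psi_{\rm safe}+\Psi_{\rm drift})/\log^2T)$, even if it knows $C$ (Section 3.3).
3. We characterize all attainable regret profiles $C\mapsto R(C)$. Not knowing $C$ costs the factor $T^{\frac{d-1}{3(4d-1)^2}+o(1)}$ (Section 3.4).
4. In reactive markets, $S$-safe algorithms have regret $\Omega(T\min\{1,(C/S)^{1/3}\})$ (Section 3.5).

**Novelty.** For $d=1$ the costs of safety and drift simply add, but for $d\ge2$ they interact. Take $d=2$ and $S=T^{2/3}$. This guarantee is free against static comparators. At $C=1$ it raises the minimax regret from $T^{5/7+o(1)}$ to $\tilde\Theta(T^{13/18})$.

**Summary of techniques.** We first build a safe algorithm that recovers a polylogarithmic fraction of any comparator's advantage over the incumbent. It searches the parameter space with nested Pólya urns, and successful searches pay for later ones. We then boost it while preserving safety. For the lower bound, we hide a profitable policy that moves at all scales, and show that its posterior stays nearly uniform until the seller makes a lucky guess.

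### 1.2 Related Works

**Dynamic Pricing.** Kleinberg & Leighton (2003) obtain the $T^{2/3}$ rate for arbitrary valuations, and Xu & Wang (2022) extend it to static linear policies. We use their downward rounding of prices and the classical equal-revenue construction. Drift has been studied for noiseless valuations (Leme et al., 2021; Feng & Rezaeimoghadam, 2026), known noise (Baby et al., 2023) and generalized linear demand (Jiang & Zhao, 2026). Those works restrict how the market moves, whereas we restrict only the comparator. Feng & Rezaeimoghadam compete with full surplus, so their rates are not comparable with ours.

**Conservative Bandits.** Lattimore (2015) and Wu et al. (2016) determine the cost of protecting one arm against static comparators. The term $T/\sqrt S$ is the pricing analogue of their trade-off. For moving comparators, the standard approach runs EXP4 (Auer et al., 2002) on discretized paths, with a prior that favors the incumbent (cf. Even-Dar et al., 2008). A routine calculation gives the second row of Table 1, which is vacuous once $C\ge S$.

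Table 1: Regret against linear policies for fixed $d$, up to logarithmic factors.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Static, no guarantee (Xu & Wang, 2022) | $T^{2/3}$ | $T^{2/3}$ |
| $S$-safe, known $C$ (EXP4) | $S+T/\sqrt S+T(C/S)^{1/3}$ | |
| $S$-safe, unknown $C$ (**this work**) | $S+\Psi_{\rm safe}+T^\delta\Psi_{\rm drift}$ | $\Psi_{\rm safe}+\Psi_{\rm drift}$ |

**Dynamic Regret and Adaptivity.** With finitely many arms, optimal adaptation to the number of switches is impossible against adaptive adversaries (Marinov & Zimmert, 2021). It is possible up to logarithmic factors against oblivious ones (Zhang, 2026). We show that in pricing it fails even against oblivious markets when $d\ge2$. Hadiji (2019) finds a one-parameter family of admissible rates in a different problem, adaptation to smoothness.

**Borrowed Ideas.** Spending earned credit on exploration appears in Wu et al. (2016) and Zhang (2026). Our boosting is in the spirit of Beygelzimer et al. (2015) and of the bootstrapping in Peng & Zhang (2023). We use implicit exploration as in Neu (2015). The lower bound adapts the unpredictable paths of Benjamini et al. (1998), which Arias-Castro et al. (2008) applied to detection from non-adaptive observations.

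## 2 Notations and Problem Setup

### 2.1 Symbols and Notations

We write $a\vee b=\max\{a,b\}$. Constants may depend on $d$ and $\delta$, and $\tilde O$ hides a power of $\log T$ that may depend on them too. The horizon is known. The interval of safe prices is $\mathcal V_t=\{x_t^\top\theta:\theta\in\mathcal D_t\}$. Choosing $\theta_t\in\mathcal D_t$ amounts to choosing $v_t\in\mathcal V_t$.

### 2.2 Technical Assumptions

**Assumption 1** (Domains). We have $\|x_t\|_2\le1$. Each $\mathcal D_t$ is a closed convex subset of the Euclidean unit ball, and $b_t\in\mathcal V_t\subseteq[0,1]$.

**Assumption 2** (Oblivious market). The *market* $(x_t,\mathcal D_t,b_t,y_t)_{t\le T}$ is arbitrary but fixed in advance. We drop this assumption only in Section 3.5.

### 2.3 Functions and Key Quantities

**Gain and Regret.** A *comparator of variation $C$* is a sequence $w_t\in\mathcal D_t$ with $\sum_t\|w_{t+1}-w_t\|_1\le C$. Define
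$$\mathbf{Gain}=\mathbb E\sum_t\big(r_t(v_t)-r_t(b_t)\big),\qquad V(w)=\sum_t\big(r_t(x_t^\top w_t)-r_t(b_t)\big).$$
The dynamic regret is $\mathbf{Reg}(w)=V(w)-\mathbf{Gain}$. An algorithm is $S$-safe if $\mathbf{Gain}\ge-S$ on every market. Setting later valuations to zero shows that the guarantee then holds at every earlier time too.

**Search Cost.** Let $\nu=C/T$ and
$$\rho(\epsilon)=\min\{1,\epsilon^4/\nu\},\qquad\kappa(\epsilon)=\epsilon^{-2}\rho(\epsilon)^{1-d}.$$
Informally, a policy with advantage $\epsilon$ per round stays put for $\epsilon/\nu$ rounds. This is long enough to scan a cube of side $\rho$, at cost $\rho/\epsilon^2$. There are about $\rho^{-d}$ such cubes, so a full search costs $\kappa$. One search must fit in the safety budget, and $C\vee1$ searches must fit in the regret.

Formally, $\Psi_{\rm safe}/T$ solves $\kappa(\epsilon)=S$, and $\Psi_{\rm drift}/T$ solves $(C\vee1)\kappa(\epsilon)=\epsilon T$. Let $\epsilon_*\ge T^{-1/3}$ be the larger of these two solutions, and put $\rho_*=\rho(\epsilon_*)$ and $\kappa_*=\kappa(\epsilon_*)$.

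**Lemma 2.1.** *We have $\kappa_*\le S$ and $(C\vee1)\kappa_*\le\Psi_{\rm drift}$. If $\epsilon_*\le1$, which holds when $S\ge1$ and $C\le T$, then $\nu\le\epsilon_*\le\rho_*^d$ and $\kappa_*\le\epsilon_*^{-3}$.*

*Proof.* The first two claims hold because $\kappa$ is decreasing. They give $\nu\kappa_*\le\epsilon_*$. If $\epsilon_*\le1$, then $\kappa_*\ge1$, so $\nu\le\epsilon_*$. If $\rho_*<1$, then $\nu\kappa_*=\epsilon_*^2\rho_*^{-d}$, so $\epsilon_*\le\rho_*^d$. The bound on $\kappa_*$ follows. ∎

### 2.4 Examples

**Replacing a Legacy System.** Here $b_t$ is the existing system's price, which need not be linear in $x_t$. The budget $S$ is the expected loss that the firm will tolerate.

**Protecting Static Performance.** An algorithm with static regret at most $S$ has a revenue guarantee relative to every fixed feasible linear policy. Our lower bound covers this case as well.

## 3 Main Results

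Section 3.1 constructs a weak but safe algorithm, and Section 3.2 boosts it. The remaining sections give the lower bounds and their consequences. Omitted proofs are in Appendix B.

### 3.1 Weak Improvement by SPUr

We first describe **S**afe **P**robing with **Ur**ns (SPUr). It has a horizon $n=2^J\ge2$, a budget $s>0$ and a depth $L=\lceil1/\delta\rceil$. Its parameters $1/\epsilon$, $B$ and $\tau_0\le\dots\le\tau_L$ are powers of two in $[1,n]$. Put
$$M=B^d,\qquad A=3+2\sqrt d\,B^{-L}/\epsilon,\qquad\eta=\epsilon/A,\qquad g=M^L/(2\eta).$$
For $0\le k\le L$, partition $[-1,1]^d$ into nested *level-$k$ cubes* of side $2B^{k-L}$. Each cube above level 0 has $M$ children. Partition time into *level-$k$ blocks* of length $\tau_k$.

A *probe* runs on one cube during one block, with fresh randomness. Once it succeeds, it posts $b_t$ for the rest of the block.

**Level-0 probe.** Take a Euclidean $\epsilon$-net of the cube with at most $N_0=(2\sqrt d/\epsilon)^d$ points. Each net point $z$ is an expert of weight $\eta^2/(2N_0)$. It recommends $\epsilon\lfloor x_t^\top z/\epsilon\rfloor-2\epsilon$, clipped to $\mathcal V_t$. The incumbent is one more expert, of weight 1. At most $A$ distinct prices are recommended in any round.

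Post the price $a$ with probability $P_a$, the share of the weight that recommends it. Then multiply the weights of those experts by $e^{-\lambda_a}$, where
$$\lambda_a=\frac{\eta\ell_a}{P_a+\eta},\qquad\ell_a=1-r_t(a).$$
The probe succeeds when the incumbent's share of the weight falls to $1/2$ or less.

**Level-$k$ probe, $k\ge1$.** Start an urn with one ball for each child of the cube. In each level-$(k-1)$ block, draw a ball with replacement and probe that child. If the child's probe succeeds, add a ball for it. The level-$k$ probe succeeds after $M$ such successes.

> **Algorithm 1** SPUr$(n,s)$
> 1. Draw $(\epsilon,B,\tau_0,\dots,\tau_L)$ uniformly from the allowed tuples.
> 2. If $g>s$, post $b_t$ in every round and skip the remaining step.
> 3. Set $u=1$. In each level-$L$ block, with probability $\min\{1,ug/(4\epsilon n)\}$, probe $[-1,1]^d$ and increase $u$ by one on success. Otherwise post $b_t$ throughout the block.

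**Qualitative description of SPUr.** A successful top-level probe is worth $g$, and each success raises the probing rate by an amount that costs at most $g/2$. The budget therefore finances only the first search.

**Theorem 3.1.** *SPUr is $s$-safe. There is a constant $c>0$ such that, for every $0<\gamma\le cJ^{-(3L+5)}$ and every comparator $w$ of variation $C$,*
$$\mathbf{Gain}\ge\gamma V(w)-\tilde O\big(s+\Psi_{\rm safe}(n,s,C)+n^{1/L}\Psi_{\rm drift}(n,C)\big).$$

*Proof.* Fix the parameters for now. The first lemma relates successes to revenue.

**Lemma 3.2.** *The expected gain of a level-$k$ probe over its block is at least $\frac{M^k}{2\eta}\Pr[\text{success}]-2\epsilon\tau_k$.*

Call a level-$k$ block *good* if, during that block, $w$ visits a level-$k$ cube whose probe would succeed there with probability at least $1/2$. By Assumption 2, goodness does not depend on the seller's actions. Let $G_k$ be the number of good level-$k$ blocks.

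**Lemma 3.3.** *Suppose $V(w)\ge0$. For every $\epsilon$ and $B$ there are block lengths such that*
$$gG_L\ge\Omega(J^{-(2L+2)})\,V(w)-6\epsilon n-\frac C{\eta\epsilon}-2LMg(1+C).$$

Suppose $g\le s$. Let $Y$ be the final number of top-level successes, and put $u_0=4\epsilon n/g$. Since $u\le1+Y$ throughout, Lemma 3.2 gives
$$\mathbf{Gain}\ge g\,\mathbb EY-2\epsilon n\,\frac{1+\mathbb EY}{u_0}=\frac g2(\mathbb EY-1).\tag{2}$$
Thus every parameter tuple has gain at least $-s$. This proves safety, and it proves the theorem when $V(w)<0$.

The potential $\sum_{i<u}(1+u_0/i)$ never decreases, and it grows by at least $1/2$ in expectation on each good block. Hence $\mathbb EY\ge G_L/2-u_0(1+\log n)$. By (2),
$$\mathbf{Gain}\ge gG_L/4-2\epsilon n(1+\log n)-s.\tag{3}$$

It remains to exhibit one suitable tuple. Define $\epsilon_*,\rho_*,\kappa_*$ from $(n,s,C)$, and let $c_1=2^{dL}(3+2\sqrt d)$. If $c_1\epsilon_*>1$, the claim follows from $\mathbf{Gain}\ge-n$ and $V(w)\le n$.

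Otherwise choose a dyadic $\epsilon\in[c_1\epsilon_*,2c_1\epsilon_*)$, and let $B$ be the least power of two with $B^{-L}\le\rho_*$. By Lemma 2.1 these values are allowed, and
$$M^L\le2^{dL}\rho_*^{-d},\qquad 1/\eta\le2^{-dL}\rho_*/\epsilon_*^2.$$
Consequently
$$g\le\kappa_*\le s,\qquad g(C\vee1)\le\Psi_{\rm drift},\qquad\frac C{\eta\epsilon}\le n\epsilon_*,\qquad M\le2^dn^{1/L}.$$
Take the block lengths from Lemma 3.3 and substitute into (3). This tuple is drawn with probability at least $(J+1)^{-(L+3)}$, and every other tuple has gain at least $-s$. ∎

### 3.2 Dynamic Regret of BoSP

Our main algorithm is **Bo**osted **S**afe **P**ricing (BoSP). Choose $\gamma=\Theta(\log^{-(3L+5)}T)$, at most $1/2$, so that Theorem 3.1 applies for all $n\le4T$. Let $H=\lceil\gamma^{-1}\log T\rceil$, and let $p_1,\dots,p_H$ be the probability vector with $p_{j-1}=(1-\gamma)p_j$.

*Stage $j$* is a copy of SPUr with budget $s_j=p_jS/H$. Its horizon $n_j$ is the least power of two that is at least $2\vee2p_jT$. After $n_j$ rounds of its own, a stage copies its incumbent.

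> **Algorithm 2** BoSP$(T,S)$. In each round $t$:
> 1. Set $v_t^0=b_t$.
> 2. For $j=1,\dots,H$, let stage $j$ draw the price $v_t^j$ that it would post if this were its next round, with incumbent $v_t^{j-1}$.
> 3. Draw $i_t\sim p$ independently and post $v_t^{i_t}$.
> 4. Stage $i_t$ receives the feedback and advances. The other stages discard this round's draws.

**Qualitative description of BoSP.** Each stage removes a $\gamma$ fraction of its predecessor's regret. Early stages perform poorly, but their prices are rarely posted. No stage depends on a later one, so every stage faces an oblivious market.

**Theorem 3.4.** *BoSP posts only safe prices and is $S$-safe. Simultaneously for all $C\ge0$ and all comparators $w$ of variation $C$,*
$$\mathbf{Reg}(w)=\tilde O\big(S+\Psi_{\rm safe}(T,S,C)+T^\delta\Psi_{\rm drift}(T,C)\big).$$

*Proof.* Every proposed price lies in $\mathcal V_t$. Let $\mu_j=\mathbb E\sum_tr_t(v_t^j)$. The proposals of round $t$ are independent of $i_t$. Hence the seller's expected revenue is $\sum_jp_j\mu_j$, and the expected gain of stage $j$ on its own rounds is $p_j(\mu_j-\mu_{j-1})$.

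Condition on the whole sequence $(i_t)$ and on the randomness of the stages below $j$. The first $n_j$ rounds assigned to stage $j$, padded with zero valuations if necessary, now form a fixed market. The restriction of $w$ to these rounds has variation $C$. So Theorem 3.1 applies.

Its safety claim gives $\mu_j\ge\mu_{j-1}-S/H$. Hence $\mu_j\ge\mu_0-S$ for every $j$, and BoSP is $S$-safe.

For the regret, let $R$ denote a bound of the order claimed in the theorem. If $p_jT\ge1$, then $n_j\le4p_jT$, and (1) gives
$$\Psi_{\rm safe}(n_j,s_j,C)\le4\sqrt H\,\Psi_{\rm safe}(T,S,C),\qquad\Psi_{\rm drift}(n_j,C)\le4\Psi_{\rm drift}(T,C).$$
So the error term in Theorem 3.1 is at most $R$. If $p_jT<1$, then $n_j=2$, and that theorem's inequality holds trivially with error 4.

The number $X$ of rounds assigned to stage $j$ is binomial with mean $m=p_jT$. The expected number beyond its horizon is at most
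$$\mathbb E(X-2m)_+\le\mathbb E(X-m)^2/(4m)\le1.$$
Writing $\Delta_j=\sum_tr_t(x_t^\top w_t)-\mu_j$, we obtain
$$p_j(\Delta_{j-1}-\Delta_j)\ge\gamma p_j\Delta_{j-1}-R-1.$$
Equivalently, $p_j\Delta_j\le p_{j-1}\Delta_{j-1}+R+1$, where $p_0=(1-\gamma)p_1\le1/T$. Since $\Delta_0\le T$,
$$\mathbf{Reg}(w)=\sum_jp_j\Delta_j\le H+H^2(R+1).\qquad∎$$

*Remark 3.5* (The additive $S$). For $S\le T^{2/3}$, this term is absorbed by $\Psi_{\rm drift}$. If $C$ is known, it can always be removed by using the budget $\min\{S,\Psi_{\rm drift}\}$, because $\Psi_{\rm safe}(T,\Psi_{\rm drift},C)\le\Psi_{\rm drift}$. Section 3.4 shows that it cannot be removed in general when $C$ is unknown.

### 3.3 Lower Bound on Safe Pricing

**Theorem 3.6.** *Let $S\ge1$ and $0\le C\le T$, and let $T$ exceed a constant depending only on $d$. Suppose an algorithm is $S$-safe, or has regret at most $S$ against every constant comparator on every market. Then some market and some comparator $w$ of variation $C$ satisfy*
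$$\mathbf{Reg}(w)=\Omega\Big(\frac{\Psi_{\rm safe}(T,S,C)+\Psi_{\rm drift}(T,C)}{\log^2T}\Big).$$

We outline the argument here. The full proof is in Appendix B.3.

*Proof Sketch.* In a null market, the incumbent beats every higher price by order $\epsilon$, so a safe seller explores only $O(S/\epsilon)$ times. We plant a better linear policy, which moves distance about $2^k\epsilon$ every $2^k$ blocks, for every $k$. Evidence about a region of that size accumulates for $2^k$ blocks. However, each price tests only about a $2^{-k}$ fraction of the region, and the two effects cancel. The seller learns almost nothing unless it hits the policy many times within one block. A volume bound for intersections of $d$ slabs shows that this costs about $\kappa(\epsilon)$. ∎

### 3.4 The Cost of Not Knowing the Drift

The *profile* $R(C)$ of an algorithm is its worst regret over all markets and all comparators of variation $C$. The next result imposes no safety requirement.

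**Corollary 3.7.** *Let $R$ be the profile of any algorithm, and let $T$ be large.*

1. *BoSP with $S=R(0)$ has profile $\tilde O(T^\delta)\,R(C)$, simultaneously for all $C\in[0,T]$.*
2. *For all $C\in[0,T]$, we have $R(0)\,R(C)^{4d-2}=\tilde\Omega(T^{3d-1}C^{d-1})$.*
3. *The infimum over algorithms of $\sup_{C\le T}R(C)/\Psi_{\rm drift}(T,C)$ is $T^{\frac{d-1}{3(4d-1)^2}+o(1)}$.*

*Proof.* Apply Theorem 3.6 with $S=R(0)\vee1$. At $C=0$ it gives $R(0)\ge1$, so $S=R(0)$. Part 2 now follows from (1). Since also $R(C)\ge S$, Theorem 3.4 gives part 1.

For part 3, suppose the supremum equals $\Phi$. Then $R(0)\le\Phi T^{2/3}$ and $R(1)\le\Phi T^{(3d-1)/(4d-1)}$. Part 2 gives $\Phi=\tilde\Omega(\Phi_0)$, where $\Phi_0=T^{(d-1)/(3(4d-1)^2)}$.

Conversely, run BoSP with $S=\Phi_0T^{2/3}$. Both $S$ and $T/\sqrt S$ are at most $\Phi_0\Psi_{\rm drift}$. The ratio of the second entries of the two maxima in (1) is largest at $C=1$, where it equals $\Phi_0$. Finally, $\delta$ is arbitrary. ∎

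### 3.5 Extension to Reactive Markets

In a *reactive* market, the law of $y_t$ may depend on earlier prices and sales. The comparator $w_t$ may also depend on the past, but its variation must always be at most $C$. Gain and regret are averaged over the market's randomness as well.

**Theorem 3.8.** *Let $d=1$ and $S,C>0$. Any algorithm that is $S$-safe on all reactive markets has regret $\Omega(T\min\{1,(C/S)^{1/3}\})$ on one of them, against a comparator of variation $C$.*

For example, at $S=C=\sqrt T$ the regret is linear in reactive markets, whereas BoSP achieves $\tilde O(T^{5/6+\delta})$ in oblivious ones.

## 4 Conclusion

We determined the minimax exponent of non-stationary linear-policy pricing for every safety budget, drift level and fixed dimension. A single quantity, the cost of one search for a moving policy, explains both the price of safety and the price of adaptivity. Three limitations remain. The bounds on $\Psi_{\rm drift}$ differ by a subpolynomial factor, the revenue guarantee holds in expectation, and the constants and running time are at least exponential in $d$.

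# A Preliminaries

We use the maximal Azuma–Hoeffding inequality in the following form. Suppose martingale differences satisfy $|X_t|\le c_t$, where $c_t$ is predictable and $\sum_tc_t^2\le\sigma^2$ almost surely. Then
$$\Pr\Big[\max_t\Big|\sum_{i\le t}X_i\Big|\ge\beta\Big]\le2e^{-\beta^2/(2\sigma^2)}.$$

**Lemma A.1.** *Let $a_1,\dots,a_{2^j}\le1$, where $j\le J$, and let $\xi\ge1$. For some dyadic length, at least $(\sum_ia_i/\xi-1)/J$ aligned intervals of that length have sum at least $\xi$.*

*Proof.* For a dyadic interval $I$, let $m(I)$ count its dyadic subintervals, including itself, that have length at least two and sum at least $\xi$. We claim that $\sum_{i\in I}a_i\le\xi(m(I)+1)$. If $I$ is not counted, its sum is at most $\xi$. If it is counted, add the inductive bounds for its two halves. Apply the claim to the whole range and take the most frequent of the at most $J$ lengths. ∎

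# B Detailed Proofs

## B.1 Proof of Lemma 3.2

For $k=0$, let $\phi\ge0$ be minus the logarithm of the incumbent's share. Initially $\phi\le\eta^2/2$, and success means $\phi\ge\log2$.

Write $b=b_t$. Posting $a$ multiplies the total weight by $1-P_a(1-e^{-\lambda_a})$. So, while the probe runs, the conditional expected increment of $\phi$ is at most
$$P_b\lambda_b-\sum_aP_a^2\lambda_a+\frac12\sum_aP_a^2\lambda_a^2\le\eta\Big(\ell_b-\sum_aP_a\ell_a\Big)+\frac32\eta^2A.$$
Here we used $P_a\lambda_a\le\eta\ell_a$ and $P_a^2\lambda_a\ge\eta P_a\ell_a-\eta^2$. The bracket is the expected gain of the round, and $\eta A=\epsilon$. Summing over rounds, the expected gain is at least
$$\frac{\log2}\eta\Pr[\text{success}]-\frac\eta2-\frac32\epsilon\tau_0,$$
which implies the claim.

For $k\ge1$, sum the level-$(k-1)$ bound over the sub-blocks. The expected number of successes among them is at least $M\Pr[\text{success}]$. ∎

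## B.2 Proof of Lemma 3.3

**Level 0.** Put $a_t=r_t(x_t^\top w_t)-r_t(b_t)-6\epsilon$ and $\xi=\eta^{-1}\log(4N_0/\eta^2)$. We show that a block $I$ is good if $\sum_{t\in I}a_t\ge\xi$ and $w$ has variation at most $\epsilon$ on $I$.

The cube containing the first point of $w$ in $I$ has a net point $z$ with $\|z-w_t\|_2\le2\epsilon$ throughout $I$. Its recommendation $a$ lies in $[x_t^\top w_t-5\epsilon,\ x_t^\top w_t]$. Clipping preserves this because $x_t^\top w_t\in\mathcal V_t$. Hence $r_t(a)\ge r_t(x_t^\top w_t)-5\epsilon$.

Let $X$ be the incumbent's weight divided by the weight of $z$. While the probe runs, $P_b\ge1/2$. If $a\ne b$, one round multiplies $X$ in expectation by
$$1+P_a(e^{\lambda_a}-1)+P_b(e^{-\lambda_b}-1)\le1+\eta(\ell_a-\ell_b)+3\eta^2\le e^{-\eta a_t}.$$
The first step uses $e^{\lambda_a}\le1+\eta\ell_a/P_a$, which follows from $\log(1+y)\ge y/(1+y)$. It also uses $P_b\lambda_b\ge\eta\ell_b-2\eta^2$ and $P_b\lambda_b^2/2\le\eta^2$. The second step uses $3\eta\le\epsilon$. If $a=b$, then $X$ is unchanged and $a_t\le0$, so the same bound holds.

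Failure implies $X\ge1$ at the end of the block. Its probability is therefore at most $(2N_0/\eta^2)e^{-\eta\xi}=1/2$.

At most $C/\epsilon$ blocks have variation above $\epsilon$. Lemma A.1 thus gives a length $\tau_0$ with
$$G_0\ge\frac{V(w)-6\epsilon n}{\xi J}-1-\frac C\epsilon.\tag{4}$$

**Higher levels.** Let $m=8M(1+\log M)$. Suppose one child's probe has success probability at least $1/2$ in at least $m$ sub-blocks. We claim that its parent's probe succeeds with probability at least $1/2$.

If the child has $u$ balls, consider the potential $\sum_{i<u}1/i\le1+\log M$. While the parent runs, the urn holds fewer than $2M$ balls. Each of those sub-blocks then raises the potential in expectation by at least $\frac u{2M}\cdot\frac12\cdot\frac1u$. So $\Pr[\text{failure}]\cdot m/(4M)\le1+\log M$, which proves the claim.

Choose $\tau_{k+1}$ by applying Lemma A.1 to the indicators of good level-$k$ blocks, with threshold $2^dm$. From the blocks that reach this threshold, discard those on which $w$ has variation above $B^{k-L}$. There are at most $CB^{L-k}$ of them. In each remaining block, $w$ meets at most $2^d$ level-$k$ cubes. One of these cubes witnesses at least $m$ good sub-blocks, so the block is good. Thus
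$$G_{k+1}\ge\frac{G_k}{2^dmJ}-1-CB^{L-k}.$$
Put $\Lambda=2^dmJ/M=O(J^2)$. Multiply by $M^{k+1}$, use $M^{k+1}B^{L-k}\le M^{L+1}$, and iterate:
$$M^LG_L\ge\Lambda^{-L}G_0-LM^{L+1}(1+C).$$
Divide by $2\eta$ and insert (4). The lemma follows because $1\le\eta\xi=O(J)$ and $1/(2\eta)\le g$. ∎

## B.3 Proof of Theorem 3.6

**Parameters.** Choose $\epsilon=2^{-K}$ with $\epsilon_*/(2\log^2T)<\epsilon\le\epsilon_*/\log^2T$. Then $K=O(\log T)$. For a small constant $c_0=c_0(d)$, set
$$h=\Big\lfloor\frac{c_0}{\epsilon^2\log^3T}\Big\rfloor,\qquad\tau=\Big\lceil\frac{2\sqrt dK\epsilon}\nu\Big\rceil,\qquad N=\Big\lceil\frac{256\kappa_*}\epsilon\Big\rceil,$$
with $\tau=\infty$ if $C=0$. Lemma 2.1 gives $\kappa_*\le\epsilon_*^{-3}$ and $\tau=O(\epsilon_*\log T/\nu)$. Substituting, for large $T$ we have $\epsilon\le1/8$, $h\ge d$, and
$$4d\epsilon^2N\le h,\qquad\frac{N\epsilon}h=O\Big(\frac{\rho_*^{1-d}}{\log T}\Big),\qquad\min\Big\{1,\frac{\tau\epsilon K}h\Big\}\le\rho_*.\tag{5}$$

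**The two markets.** Let $\Theta=[\frac1{2\sqrt d},\frac1{\sqrt d}]^d$, and draw the features independently and uniformly from $\Theta$. Let $\mathcal D_t$ be the nonnegative part of the unit ball. The incumbent is the constant policy with all coordinates equal to $1/(8\sqrt d)$, so $b_t\in[\frac1{16},\frac18]$.

In the *null market*, valuations lie in $[0,1]$ and the sale probability at price $v$ is
$$q_0(v)=\frac{1+\epsilon/2}{32b_t}\quad(0<v\le b_t),\qquad q_0(v)=\frac1{32v}\quad(b_t<v\le1).$$
Say that a round *explores* if $v_t>b_t$. No price beats the incumbent in expectation, and each exploration loses $\epsilon/64$. Under either hypothesis of the theorem, the expected number of explorations in the null market is therefore at most $64S/\epsilon$.

For $\theta\in\Theta$ we have $x_t^\top\theta\in[\frac14,1]$. Say that round $t$ *hits* $\theta$ if $v_t\in(x_t^\top\theta-\epsilon,\ x_t^\top\theta]$. Every hit is an exploration. Let $q_\theta$ equal $1/(32(x_t^\top\theta-\epsilon))$ on this interval, and $q_0$ elsewhere. It is nonincreasing and left-continuous, so it is a valid demand curve.

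The *planted market* uses $q_{w_t}$ in round $t$, for a random path $w$ defined below. There the price $x_t^\top w_t$ is optimal and earns at least $(1+\epsilon)/32$ in expectation. Every round has nonnegative conditional regret, and a round that misses $w_t$ has conditional regret at least $\epsilon/64$.

**The path.** Subdivide $\Theta$ dyadically, so that level-$k$ cubes have side $2^k\epsilon/(2\sqrt d)$ and level $K$ is $\Theta$ itself. The *grid* is the set of centers of level-0 cubes.

Split an *epoch* of $n$ rounds into blocks of length $\tau$, the last possibly shorter. For $k<K$, a level-$k$ interval is an aligned run of $2^k$ blocks, cut off at the end of the epoch. The level-$K$ interval is the whole epoch.

At the start of each level-$k$ interval with $k<K$, draw the level-$k$ cube uniformly among the children of the current level-$(k+1)$ cube. Higher levels are drawn first. Let $w_t$ be the center of the current level-0 cube.

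After the start, level $k$ is redrawn at most $n/(2^k\tau)$ times. When it is the highest level redrawn, $w$ moves by at most $\sqrt d\,2^k\epsilon$ in $\ell_1$. So the variation within the epoch is at most $\sqrt dK\epsilon n/\tau\le\nu n/2$.

**Lemma B.1.** *Consider one epoch of length $n\le T$. Suppose that in the null market a seller explores more than $N$ times with probability at most $1/4$. Then in the planted market each round $t$ misses $w_t$ with probability at least $1/8$.*

**Deducing the theorem.** By the definition of $\epsilon_*$, one of two cases holds.

- If $\kappa_*=S$, use one epoch of length $T$. Since $64S/\epsilon\le N/4$, the lemma applies by Markov's inequality.
- If $(C\vee1)\kappa_*=\epsilon_*T$, use $1\vee\lceil C/\sqrt d\rceil$ independent epochs of nearly equal length. The jumps between them add at most $C/2$ to the variation. Each epoch has at most $2\sqrt d\,\kappa_*/\epsilon_*\le N$ rounds, so the lemma applies conditionally on the earlier epochs.

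In both cases $w$ has variation $C$, and the expected regret is at least $\epsilon T/512$. The planted market can be sampled in advance, so some realization has at least this regret. This proves the theorem.

*Proof of Lemma B.1.* We make two modifications. First, the seller posts $b_t$ in place of any exploration beyond its $N$th. Second, call a hit of $\theta$ *counted* if it is among the first $h$ hits of $\theta$ in its block. The market uses $q_{w_t}$ on counted hits of $w_t$, and $q_0$ otherwise.

Let $\tilde{\mathbb P}$ be the resulting joint law of the path and the data. Let $\mathbb P_0$ be the law of the modified seller in the null market, together with an independent path. The data include the seller's random seed, and we reveal $x_t$ before round $t$.

For a grid point $\theta$, let $1+\zeta_t(\theta)$ be the likelihood ratio of round $t$'s outcome in the modified market with $w_t=\theta$, relative to the null market. Under $\mathbb P_0$, $\zeta_t(\theta)$ has conditional mean zero. It vanishes except on counted hits. On a hit, $1\le q_\theta/q_0\le1+8\epsilon$ and $q_0\le1/4$, so $|\zeta_t(\theta)|\le8\epsilon$.

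*Step 1: factorization.* For a cube $Q$ and an interval $I$ of the same level $k$, define
$$Z_{Q,I}(t)=\mathbb E_w\Big[\prod_{i\in I,\ i\le t}(1+\zeta_i(w_i))\ \Big|\ \text{the level-}k\text{ cube during }I\text{ is }Q\Big].$$
The average is over the path, with the data held fixed. Each $Z_{Q,I}$ is a $\mathbb P_0$-martingale starting at 1.

Fix a block $I_0\subseteq I$, and let $t$ be in $I_0$ or immediately before it. Let $W(t,\theta)$ be the same average, further conditioned on $w=\theta$ during $I_0$. Write $Q_0\subset\dots\subset Q_k=Q$ for the cubes containing $\theta$, and $I_0\subseteq\dots\subseteq I_k=I$ for the intervals containing $I_0$.

Given $Q_{j+1}$, the part of the path in $I_{j+1}$ before $I_j$ is generated by its own independent draws. Therefore
$$W(t,\theta)=Z_{Q_0,I_0}(t)\prod_{j<k}Z_{Q_{j+1},I_{j+1}}(\min I_j-1).\tag{6}$$
Let $\beta=1/(2K+2)$. Let $\mathcal G_t$ be the event that all these martingales stay in $[1-\beta,1+\beta]$ through time $t$. On $\mathcal G_t$, (6) gives $W(t,\theta)\le2$.

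*Step 2: the martingales stay near 1.* Let $f_t$ be the fraction of grid points of $Q$ for which round $t$ is a counted hit. It is predictable. The increment of $Z_{Q,I}$ at time $t$ is the average of $W(t-1,\theta)\zeta_t(\theta)$ over the grid points of $Q$. On $\mathcal G_{t-1}$, its absolute value is at most $16\epsilon f_t$.

Along a grid row, successive values of $x_t^\top\theta$ differ by at least $\epsilon/(4d)$. So a round hits at most a $4d2^{-k}$ fraction of the grid points of $Q$.

- For $k<K$, each point has at most $2^kh$ counted hits in $I$. Hence $\sum_{t\in I}f_t^2\le4d2^{-k}\cdot2^kh=4dh$.
- For $k=K$, at most $N$ rounds explore. Hence $\sum_tf_t^2\le(4d\epsilon)^2N\le4dh$, by (5).

Stop all the martingales when any of them first leaves $[1-\beta,1+\beta]$. There are at most $(K+1)\epsilon^{-d}T$ of them. Azuma–Hoeffding and a union bound give
$$\mathbb P_0[\mathcal G_n^c]\le2(K+1)\epsilon^{-d}T\exp\Big(-\frac{\beta^2}{2048\,d\epsilon^2h}\Big)\le\frac14,$$
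provided $c_0$ is small enough.

*Step 3: many hits in one block are unlikely.* For a block $I_0$, let $Y$ count its hits of the path, and let $N_{I_0}$ count its explorations. Let $\mathcal B_{I_0}=\{Y\ge h\}$. Under $\mathbb P_0$, the path's value in this block is uniform on the grid and independent of the data. Thus $\mathbb E_0Y\le4d\epsilon\,\mathbb E_0N_{I_0}$.

Now fix rounds $t_1<\dots<t_d$ in the block. Let $\sigma_i$ be the distance from $x_{t_i}$ to the span of $x_{t_1},\dots,x_{t_{i-1}}$. If all these rounds hit a grid point, its level-0 cube lies in the set
$$\{\theta:\|\theta\|_2\le1,\ |x_{t_i}^\top\theta-v_{t_i}|\le2\epsilon\text{ for all }i\}.$$
Integrating in the Gram–Schmidt basis bounds the volume of this set by $\prod_i\min\{2,4\epsilon/\sigma_i\}$, whatever the prices are.

We have $\sigma_1\ge1/2$. For $i\ge2$, the feature $x_{t_i}$ has bounded density and is independent of the past. So $\Pr[\sigma_i\le a\mid\text{past}]=O(a)$, and the $i$th factor has conditional mean $O(\epsilon K)$. Also, round $t_1$ must explore. Summing over tuples gives
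$$\mathbb E_0\binom Yd=O\big(\epsilon\,(\tau\epsilon K)^{d-1}\big)\,\mathbb E_0N_{I_0}.$$
Apply Markov's inequality to $Y$ or to $\binom Yd$, whichever gives the smaller bound. Summing over blocks and using (5),
$$\sum_{I_0}\mathbb P_0[\mathcal B_{I_0}]=O\Big(\frac{N\epsilon}h\min\Big\{1,\frac{\tau\epsilon K}h\Big\}^{d-1}\Big)=O\Big(\frac1{\log T}\Big).$$

*Step 4: change of measure.* Take $Q=\Theta$, and let $I$ be the epoch. Then $Z_{Q,I}(t)$ is the density of $\tilde{\mathbb P}$ relative to $\mathbb P_0$ on the data through time $t$. Likewise, $W(t,\theta)$ is the density on those data together with the current value of the path.

Let $\mathcal U$ be the event that the seller's modification never takes effect. By hypothesis and Step 2, $\mathbb P_0[\mathcal G_n\cap\mathcal U]\ge1/2$. The density is at least $1/2$ on $\mathcal G_n$, so $\tilde{\mathbb P}[\mathcal G_n\cap\mathcal U]\ge1/4$. Since $\mathcal G_n\subseteq\mathcal G_t$ and $W(t,\cdot)\le2$ on $\mathcal G_t$,
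$$\tilde{\mathbb P}[\mathcal G_n\cap\mathcal B_{I_0}]\le2\,\mathbb P_0[\mathcal B_{I_0}],\qquad\tilde{\mathbb P}[\mathcal G_n\cap\{t\text{ hits }w_t\}]\le8d\epsilon.$$
Consider the event that $\mathcal U$ holds, no $\mathcal B_{I_0}$ occurs, and round $t$ misses $w_t$. Its $\tilde{\mathbb P}$-probability is at least
$$\frac14-O\Big(\frac1{\log T}\Big)-8d\epsilon\ge\frac18.$$
Neither modification has any effect on this event. So it has the same probability for the original seller in the planted market. ∎

## B.4 Proof of Theorem 3.8

Let $x_t=1$, $\mathcal D_t=[0,1]$, $b_t=1/8$ and $\epsilon=\frac1{100}\min\{1,(C/S)^{1/3}\}$. Put $a_j=(1+\epsilon)^j/4$. From the *slots* $(a_{j-1},a_j]\subseteq(\frac14,1]$, form at least $1/(2\epsilon)$ disjoint adjacent pairs. One slot in each pair is *marked*, initially uniformly and independently.

The sale probability is:

- $(1+3\epsilon/4)/4$ on $(0,\frac18]$;
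- $1/(32a_{j-1})$ on a marked slot $(a_{j-1},a_j]$;
- $1/(32v)$ at every other $v\in(\frac18,1]$.

For each pair, the market tracks the posterior probability $\pi$, given the seller's history, that the left slot is marked. Whenever $\pi$ leaves $[0.4,0.6]$, the market redraws that pair's mark uniformly, which resets $\pi$ to $1/2$.

Call a round a *visit* if its price lies in a pair. In expectation, the incumbent earns $(1+0.75\epsilon)/32$ and a visit earns at most $(1+0.6\epsilon)/32$. No other price beats the incumbent. Safety therefore limits the expected number of visits to $214S/\epsilon$.

A visit changes one posterior by a martingale increment of size at most $\epsilon$. So the nonnegative sum $\sum_{\rm pairs}(\pi-1/2)^2$, which starts at zero, grows in expectation by at most $\epsilon^2$ per visit. It drops by at least $0.01$ at each redraw. The expected number of redraws is thus at most $21400S\epsilon$, and some fixed pair has at most $42800S\epsilon^2$ redraws in expectation.

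Let the comparator follow the right endpoint of that pair's marked slot. Each redraw moves it by at most $\epsilon$, so its expected variation is at most $42800S\epsilon^3\le C/10$. Freeze it if its variation would exceed $C$. By Markov's inequality, this happens with probability at most $1/10$.

The comparator earns $(1+\epsilon)/32$ per round in expectation until it is frozen, and at least $1/32$ afterwards. Its expected revenue is therefore at least $(1+0.9\epsilon)T/32$. The seller's is at most $(1+0.75\epsilon)T/32$, so the regret is $\Omega(\epsilon T)$. ∎
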